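\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage[authoryear,square,semicolon]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hg}{\hat{\gamma}}

\title{Local Maxima and the Approximation Threshold\\ of the Counterfactual Off-Policy Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The counterfactual objective of off-policy policy search uses a parameter $\hg$ to interpolate between the $\gamma$-discounted excursion objective and the average reward. For tabular policies, both ends can be solved by linear programming and have no spurious stationary points. Geoff-PAC and VOMPS look for a stationary point in between, and we ask how good such a point is. Let $a\le b$ be the numbers $\gamma,\hg\in(0,1)$ in increasing order, and scale the objective to $[0,1]$. We prove that the worst-case suboptimality of a stationary point is $\Theta(ab)$, and we compute its exact limit as $b\to1$. The limit is $a$ for $a\le1/2$ and is the whole reward range for $a\ge2/3$. In contrast, ordinary discounted planning achieves suboptimality $O(ab(1-b)/(1-a))$. Unless $\mathrm{P}=\mathrm{NP}$, this is the best polynomial-time guarantee, up to a universal constant for all parameters and with the exact constant as $b\to1$. In particular, for fixed $\hg$ and $\gamma\to1$, an asymptotically optimal efficient way to maximize the counterfactual objective is to maximize the excursion objective.
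\end{abstract}

\section{Introduction}
\textit{Off-policy policy search} improves a target policy $\pi$ using data from a behavior policy $\mu$. In a continuing task, one must first decide how to weight the states. The excursion objective uses the stationary distribution of $\mu$~\citep{degris,imani}, and the alternative life objective uses that of $\pi$. The first is easier to estimate, while the second describes the deployed policy. \citet{geoffpac} connected them by the \textit{counterfactual objective} $J_{\hg}$, $\hg\in[0,1]$, and gave a policy gradient method for it, Geoff-PAC. \citet{vomps} added recursive momentum to obtain VOMPS, and stated a rate at which it drives the gradient of $J_{\hg}$ to zero.

\textit{Stationarity} is a natural target at both ends of this interpolation. For tabular policies and $\hg\in\{0,1\}$, every stationary point is a global maximum, and a global maximum can be computed in polynomial time. We know of no work that asks whether either property holds for $0<\hg<1$. The answer determines what a guarantee on $\|\nabla J_{\hg}\|$ says about the policy found.

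In this paper, we show that both properties fail for every intermediate $\hg$, and we determine by how much. Write $a=\min(\gamma,\hg)$ and $b=\max(\gamma,\hg)$, and measure suboptimality as a fraction of the reward range. There are two contributions.
\textbf{(1)} The worst-case loss of a stationary point lies between $ab$ and $12ab$. As $b\to1$ it converges to an explicit function of $a$, with breakpoints at $1/2$ and $2/3$. Hence the loss does not vanish as $\hg\uparrow1$, although it is zero at $\hg=1$.
\textbf{(2)} Unless $\mathrm{P}=\mathrm{NP}$, the least loss that a polynomial-time algorithm can guarantee is $\Theta(\kappa)$, where $\kappa=ab(1-b)/(1-a)$, and it is $(1+o(1))\kappa$ as $b\to1$. The guarantee is attained by solving ordinary discounted problems.
For the values $\gamma=0.99$ and $\hg=0.2$ used with both algorithms, a strict local maximum of $J_{\hg}$ can lose about $20\%$ of the reward range. A maximizer of the excursion objective loses at most $0.26\%$, \emph{as measured by $J_{\hg}$ itself}.

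The objectives are defined in Sec.~\ref{sec:prelim}. Sec.~\ref{sec:alg} gives the algorithm and the three theorems, and Sec.~\ref{sec:ex} illustrates them. Earlier work is discussed in Sec.~\ref{sec:related}, and open questions in Sec.~\ref{sec:conc}. All proofs are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}
We fix the model, recall the objectives, and state the two complexity results used later.

\subsection{Off-Policy Objectives}
A finite Markov decision process (MDP) has states $s\in\mathcal S$, actions $u\in\mathcal A(s)$, a kernel $p(s'|s,u)$ and rewards $r(s,u)$. A \textit{policy} assigns a distribution $\pi(\cdot|s)$ on $\mathcal A(s)$ to each state, and all such policies are allowed. We write $P_\pi$ for its transition matrix, $r_\pi$ for its vector of expected rewards, and $V_\pi=(I-\gamma P_\pi)^{-1}r_\pi$.

\begin{assumption}[\textbf{Bounded Rewards, Ergodicity and Coverage}]
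\label{ass}
Rewards lie in $[0,1]$. Every $P_\pi$ is irreducible and aperiodic, with stationary distribution $d_\pi$. The behavior policy $\mu$ gives positive probability to every action.
\end{assumption}

An \textit{instance} is an MDP and a behavior policy satisfying Assumption~\ref{ass}. The discount $\gamma$ is constant and the interest function equals one throughout. The excursion objective is $J_\mu=d_\mu^\top V_\pi$, and the alternative life objective is $J_\pi=d_\pi^\top V_\pi$. The counterfactual objective is
\[
J_{\hg}=d_{\hg}^\top V_\pi,\qquad d_{\hg}=(1-\hg)(I-\hg P_\pi^\top)^{-1}d_\mu ,
\]
where the distribution $d_{\hg}$ is due to \citet{gelada}. It equals $J_\mu$ at $\hg=0$ and tends to $J_\pi$ as $\hg\to1$.

Put $\nu=d_\mu$ and $L=I-P_\pi$. For $\lambda\in[0,1)$, define the stochastic matrix
\[
R_\lambda=(1-\lambda)(I-\lambda P_\pi)^{-1}=\big(I+\tfrac{\lambda}{1-\lambda}L\big)^{-1}.
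\]
We call $\lambda/(1-\lambda)$ the \textit{horizon} of $\lambda$. The normalized counterfactual objective, and the normalized excursion objective with discount $\lambda$, are
\[
F(\pi)=(1-\gamma)J_{\hg}=\nu^\top R_{\hg}R_\gamma r_\pi,
\qquad F_\lambda(\pi)=\nu^\top R_\lambda r_\pi .
\]
Both take values in $[0,1]$, and $F_\gamma=(1-\gamma)J_\mu$. The matrices $R_\lambda$ commute, so $F$ is symmetric in $\gamma$ and $\hg$. For $\gamma,\hg\in(0,1)$ we use the notation
\begin{gather*}
a=\min(\gamma,\hg),\qquad b=\max(\gamma,\hg),\qquad \alpha=\frac a{1-a},\qquad \beta=\frac b{1-b},\\
\eta=\frac\alpha\beta,\qquad
\kappa=\frac{ab(1-b)}{1-a}=\frac{\alpha\beta}{(1+\beta)^2}=b^2\eta .
\end{gather*}

\subsection{Stationary Points and Hardness of Approximation}
The \textit{gap} of $\pi$ is $\max_{\pi'}F(\pi')-F(\pi)$. We call $\pi$ a \textit{stationary point} if, for every policy $\pi'$, the derivative of $F(\pi+t(\pi'-\pi))$ at $t=0^+$ is nonpositive. Every local maximum is stationary. This definition excludes policies at which a gradient is small only because a softmax has saturated.

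For $F_\lambda$ and for the average reward, the directional derivative is a sum of advantages with positive state weights. At a stationary point no action then has a positive advantage, so the policy is optimal~\citep{kakade,agarwal,bhandari}.

Instances given to an algorithm have explicit rational data. We call a search task NP-hard if a polynomial-time algorithm for it would imply $\mathrm{P}=\mathrm{NP}$.

\begin{fact}[\citealp{hastad,tssw}]
\label{fact:cut}
For every $\rho>16/17$, it is NP-hard to find a cut of at least $\rho$ times the maximum weight in a graph with positive edge weights.
\end{fact}

A \textit{Label Cover} input is a bipartite graph with left vertices $i$ and right vertices $j$, together with a map $f_e:\Sigma\to\Sigma'$ for each edge $e=(i,j)$. A labeling $\ell$ gives left vertices labels in $\Sigma$ and right vertices labels in $\Sigma'$. It satisfies $e$ if $f_e(\ell(i))=\ell(j)$.

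\begin{fact}[\citealp{almss,raz}]
\label{fact:lc}
For every $\delta>0$ there are fixed finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish the following cases: some labeling satisfies all edges, or no labeling satisfies more than a fraction $\delta$ of them.
\end{fact}

\section{Algorithm Design and Analysis}
\label{sec:alg}
\subsection{Single-Discount Algorithm Design}
The value $F(\pi)$ is the expected reward at a random time, for a trajectory of $\pi$ started from $\nu$. That time is the sum of two independent geometric variables with means $\alpha$ and $\beta$. This suggests comparing $F$ with the single discount $c$ whose horizon is their sum:
\begin{equation}
\frac{c}{1-c}=\frac{\gamma}{1-\gamma}+\frac{\hg}{1-\hg}.
\label{eq:c}
\end{equation}

\begin{lemma}
\label{lem:id}
Let $w_t=\sum_{i=0}^ta^ib^{t-i}$. For every policy,
\begin{align}
F&=(1-a)(1-b)\sum_{t\ge0}w_t\,\nu^\top P_\pi^tr_\pi, \label{eq:w}\\
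F_b&=(1-\eta)F+\eta F_a, \label{eq:mix}\\
F_c-F&=\alpha\beta\,\nu^\top R_aR_bL^2R_c\,r_\pi. \label{eq:second}
\end{align}
\end{lemma}

For $a<b$, Eq.~\eqref{eq:mix} says that $F$ is a positive multiple of $F_b-\eta F_a$. The objective rewards the long-horizon return and \emph{penalizes} the short-horizon return. Algorithm~\ref{alg} tries two policies, obtained by dropping this penalty or the remainder in Eq.~\eqref{eq:second}. Neither candidate depends on $\mu$ or on a density ratio.

\begin{algorithm}[t]
\caption{Single-discount planning for the counterfactual objective}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: an instance and parameters $\gamma,\hg$.
\STATE Set $b=\max(\gamma,\hg)$ and obtain $c$ from Eq.~\eqref{eq:c}.
\STATE By linear programming, find optimal policies $\pi_b$ and $\pi_c$ of the MDP with discounts $b$ and $c$.
\STATE \textbf{Output}: whichever of $\pi_b,\pi_c$ has the larger value of $F$.
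\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
Let $\Gamma(a,b)$ be the supremum of the gap over all instances and all their stationary points. Define
\[
\phi(a)=
\begin{cases}
a, & 0<a\le1/2,\\[2pt]
\dfrac{a}{2(1-a)}, & 1/2\le a\le2/3,\\[8pt]
1, & 2/3\le a<1.
\end{cases}
\]

\begin{theorem}[\textbf{Stationary Points}]
\label{thm:stat}
For all $0<a\le b<1$:
\begin{enumerate}
\item[(i)] $ab\le\Gamma(a,b)\le12ab$;
\item[(ii)] $\Gamma(a,b)\le\phi(a)/b+2\eta$, and $\lim_{b\uparrow1}\Gamma(a,b)=\phi(a)$.
\end{enumerate}
The lower bounds are approached by deterministic strict local maxima, in instances where at most two states offer a choice of action.
\end{theorem}

By symmetry, part (ii) describes two regimes. For fixed $\hg\le1/2$ and $\gamma\to1$, the worst-case loss is exactly $\hg$. For fixed $\gamma\ge2/3$ and $\hg\to1$, a strict local maximum can have value near $0$ while the optimum is near $1$.

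\begin{theorem}[\textbf{Approximation}]
\label{thm:alg}
In every instance:
\begin{enumerate}
\item[(i)] $|F(\pi)-F_c(\pi)|\le2\kappa$ for all $\pi$, so every maximizer of $F_c$ has gap at most $4\kappa$;
\item[(ii)] if $a<b$, every maximizer of $F_b$ has gap at most $\eta/(1-\eta)$.
\end{enumerate}
Algorithm~\ref{alg} runs in polynomial time and satisfies both bounds.
\end{theorem}

The next theorem shows that these two elementary bounds are essentially the best possible.

\begin{theorem}[\textbf{Hardness}]
\label{thm:hard}
Fix any rational $\gamma,\hg\in(0,1)$.
\begin{enumerate}
\item[(i)] It is NP-hard to find a policy with gap at most $c_0\kappa$, where $c_0>0$ is a universal constant. This holds even with two actions per state, uniform $\mu$, and $d_\pi(s)/d_\mu(s)$ and $d_{\hg}(s)/d_\mu(s)$ in $[1/2,3/2]$ for all $\pi$ and $s$.
\item[(ii)] Let $k>10$ be an integer. If $\beta\ge16k^4$ and $\eta\le(16k^4)^{-2}$, it is NP-hard to find a policy with gap at most $(1-10/k)\eta$.
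\end{enumerate}
\end{theorem}

If $a$ is fixed and $b\to1$, then $\beta\to\infty$, $\eta\to0$ and $\kappa/\eta\to1$. Parts (ii) of Theorems~\ref{thm:alg} and~\ref{thm:hard} therefore locate the approximation threshold at $(1+o(1))\kappa$. When $\hg\le\gamma$, the function $F_b$ is the objective of ACE~\citep{imani} and ACE-STORM~\citep{vomps}. So for fixed $\hg$ and $\gamma\to1$, no efficient algorithm improves by a constant factor on the guarantee obtained by setting $\hg$ to zero, unless $\mathrm{P}=\mathrm{NP}$. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Policy & All $a\le b$ & Fixed $a$, $b\to1$\\
\midrule
Stationary point of $J_{\hg}$ & $\Theta(ab)$ & $\phi(a)+o(1)$\\
Output of Algorithm~\ref{alg} & $\le4\kappa$ & $\le(1+o(1))\kappa$\\
Output of any polynomial-time algorithm & $\ge c_0\kappa$ & $\ge(1-o(1))\kappa$\\
\bottomrule
\end{tabular}
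\caption{Worst-case gap in the normalized counterfactual objective. The last row assumes $\mathrm{P}\ne\mathrm{NP}$.}
\label{tab}
\end{table}

\begin{remark}
\label{rem}
The lower bounds in Theorem~\ref{thm:stat} are worst-case statements, and the instance depends on $a$ and $b$. Let $\chi$ be the largest statewise ratio of the $b$-discounted occupancy of an optimal policy to that of a stationary point $\pi$. Then the gap of $\pi$ is at most $\eta(2+\chi/(1-a))$ (Appendix~\ref{app:stat}). Thus, for small $\eta$, a very bad local maximum must rarely visit some state that an optimal policy visits often. The hardness in Theorem~\ref{thm:hard}(i) needs no such mismatch.
\end{remark}

\section{Examples}
\label{sec:ex}
The first two examples are described without ergodicity. Lemma~\ref{lem:real} turns them into instances by an arbitrarily small perturbation.

\subsection{A Two-State MDP}
Take $\gamma=\hg=1/2$, so that $w_0=w_1=1$. At the initial state, \texttt{stay} pays $\bar r<1$ and remains there. The action \texttt{leave} pays $0$ and enters an absorbing state that pays $1$. Leaving at once gives the rewards $(0,1,1,\dots)$ and the value $F=3/4$. Staying once gives $(\bar r,0,1,\dots)$, which is worse because times $0$ and $1$ have equal weight. So leaving is a strict local maximum. Staying forever gives $F=\bar r$, and as $\bar r\uparrow1$ the gap approaches $1/4=\gamma\hg$.

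\subsection{A Two-Circle MDP}
For $a>1/2$ and $b$ near one, two decision states give a larger loss. They form a short circle with reward $1$ at every step, and each has an exit to a long circle with a lower average reward. The exit from the first state begins with many zero rewards, so the penalty on $F_a$ favors it. The exit from the second begins with many unit rewards, so the penalty discourages moving from the first state to the second. The second state lies on the long circle and is visited so often that its own action is governed by $F_b$. Taking both exits is then a strict local maximum. This construction gives the last two branches of $\phi$.

\subsection{The Parameters Used in Practice}
For $\gamma=0.99$ and $\hg=0.2$ we have $\eta=1/396$ and $\kappa=0.002475$. Theorem~\ref{thm:stat} gives $0.198\le\Gamma\le0.208$. Theorem~\ref{thm:alg} bounds the gap of a maximizer of $J_\mu$ by $1/395$, which is more than $78$ times smaller. It also shows that, for every policy, $F$ is within $0.005$ of the excursion objective with discount $c\approx0.990025$. These numbers concern a constant discount. The robot experiments of \citet{geoffpac} and \citet{vomps} set the discount to zero at termination and use neural policies, and we make no claim about their outcomes.

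\section{Related Work}
\label{sec:related}
Three lines of work are relevant. The first studies policy gradient objectives. The absence of spurious tabular stationary points for a single discount goes back to the performance difference lemma of \citet{kakade}; see \citet{agarwal} and \citet{bhandari}. Our Lemma~\ref{lem:pd} applies that lemma twice. \citet{laroche} analyze updates under general state weightings, and \citet{mambelli} compare the excursion and on-policy objectives as $\gamma\to1$. These results do not cover $J_{\hg}$.

The second line concerns non-geometric discounting. \citet{fs} showed that sums of differently discounted returns can require time-dependent policies, and \citet{feinberg} proved NP-hardness over deterministic stationary policies. The closest complexity result is that of \citet{bahmani}. They prove that the exact threshold problem over stationary policies is NP-hard with two discount factors, for equal or opposite rewards. Like ours, their reduction uses states that can be reached at different times. It has a designated initial state and specially chosen discounts. Theorem~\ref{thm:hard} holds for every rational pair of parameters, with an initial distribution that is stationary for a policy, and it determines the achievable error. The weights $w_t$ are a case of the delayed geometric discounts of \citet{jarboui}, who observe that policy improvement can fail for such criteria. Theorem~\ref{thm:stat} gives tight bounds on the corresponding loss for first-order methods.

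The third line supplies proof techniques. We use potential-based reward shaping~\citep{ng} and the self-loop transformation of \citet{schweitzer}. The encoding of labels by subsets of a cube, and its decoding by short lists, follow the approach to covering problems of \citet{feige} and \citet{dgkr}.

\section{Conclusion}
\label{sec:conc}
The counterfactual objective joins two tractable problems through a family of intractable ones. We determined the worst-case loss of its stationary points and its approximation threshold, up to universal constants for all parameters and exactly in the long-horizon limit. The two quantities differ by a factor of order $(1-a)/(1-b)$. Their exact values at finite horizons remain open, as do upper bounds for transition-dependent discounts and nonconstant interest functions.

\clearpage
\begin{center}
{\Large\textbf{Appendix}}
\end{center}
\appendix

\section{Auxiliary Lemmas}
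A \textit{skeleton} is a finite MDP with rewards in $[0,1]$, together with a distribution $\nu$ that is invariant under some policy $\pi^\circ$. No ergodicity is required. We define $F$ and $F_\lambda$ for a skeleton by the same formulas. Lemmas~\ref{lem:id} and~\ref{lem:pd} hold for skeletons as well as for instances.

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Multiplying the power series of $R_a$ and $R_b$ gives Eq.~\eqref{eq:w}. Multiplying the identity $I+\alpha L=(1-\eta)I+\eta(I+\beta L)$ by $R_aR_b$ gives $R_b=(1-\eta)R_aR_b+\eta R_a$, and hence Eq.~\eqref{eq:mix}. Finally,
\[
(I+\alpha L)(I+\beta L)-(I+(\alpha+\beta)L)=\alpha\beta L^2 .
\]
Multiplying by $R_aR_bR_c$ gives Eq.~\eqref{eq:second}.
\end{proof}

Eq.~\eqref{eq:mix} implies $|F-F_b|\le\eta$. We will also use the recursion
\begin{equation}
w_{-1}=0,\qquad w_0=1,\qquad w_{t+1}=(a+b)w_t-ab\,w_{t-1}\quad(t\ge0).
\label{eq:rec}
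\end{equation}

Fix a policy $\pi$, abbreviate $P=P_\pi$ and $r=r_\pi$, and set
\begin{gather*}
U=(I-aP)^{-1}r,\qquad V=(I-bP)^{-1}r,\qquad W=(I-aP)^{-1}V,\\
n_a^\top=\nu^\top(I-aP)^{-1},\qquad n_b^\top=\nu^\top(I-bP)^{-1},\qquad m^\top=n_a^\top(I-bP)^{-1}.
\end{gather*}
Primes denote the same objects for a second policy $\pi'$. Define
\[
A=r'+bP'V-V,\qquad \tilde A=r'+aP'U-U,\qquad D=(P'-P)W.
\]
The entries of these three vectors at $s$ are affine functions of $\pi'(\cdot|s)$ alone, and they vanish when $\pi'(\cdot|s)=\pi(\cdot|s)$. Products, ratios and inequalities of vectors are taken entrywise.

\begin{lemma}
\label{lem:pd}
We have $A=\tilde A+(b-a)D$ and
\begin{align}
F_b(\pi')-F_b(\pi)&=\nu^\top R_b'A, \label{eq:pdb}\\
F(\pi')-F(\pi)&=(1-a)(1-b)\big((m')^\top A+a\,(n_a')^\top D\big). \label{eq:pd}
\end{align}
The derivative of $F$ at $\pi$ towards $\pi'$ is $(1-a)(1-b)\sum_s\sigma(s)$, where
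\begin{equation}
\sigma=mA+a\,n_aD,\qquad\text{and}\qquad (b-a)\sigma=b\,n_bA-a\,n_a\tilde A.
\label{eq:sigma}
\end{equation}
In particular, $\pi$ is stationary if and only if $\sigma\le0$ for every $\pi'$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pd}]
Since $b(I-aP)-a(I-bP)=(b-a)I$, we have $bV-aU=(b-a)W$ and $bn_b-an_a=(b-a)m$. The first relation gives $A-\tilde A=(P'-P)(bV-aU)=(b-a)D$. Next,
\[
(I-bP')(V'-V)=A,\qquad (I-aP')(W'-W)=V'-V+aD.
\]
These imply Eqs.~\eqref{eq:pdb} and~\eqref{eq:pd}, because $F_b=(1-b)\nu^\top V$ and $F=(1-a)(1-b)\nu^\top W$. Replacing $\pi'$ by $\pi+t(\pi'-\pi)$ multiplies $A$ and $D$ by $t$, and letting $t\to0$ gives the derivative. Moreover,
\[
(b-a)\sigma=(b-a)mA+an_a(A-\tilde A)=bn_bA-an_a\tilde A .
\]
The last assertion follows by changing the policy at one state at a time.
\end{proof}

Call a deterministic policy a \textit{trap} if $\sigma(s)<0$ for every state $s$ and every alternative action at $s$. At a trap, the derivative towards $\pi'$ is at most $-\delta\|\pi'-\pi\|_1$ for some $\delta>0$ independent of $\pi'$. Since $F$ is smooth, a trap is a strict local maximum.

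The initial distribution of an instance must be stationary for its behavior policy. The next lemma arranges this.

\begin{lemma}
\label{lem:real}
Given a skeleton and $\epsilon\in(0,1)$, keep the rewards and define
\[
\nu_\epsilon=(1-\epsilon)\nu+\epsilon\,\mathrm{unif},\qquad
p_\epsilon(\cdot|s,u)=(1-\epsilon)p(\cdot|s,u)+\epsilon\nu_\epsilon,\qquad
\mu=(1-\epsilon^2)\pi^\circ+\epsilon^2\,\mathrm{unif}.
\]
This is an instance, and its objective $F^\epsilon$ satisfies $|F^\epsilon(\pi)-F(\pi)|\le(2+\alpha+\beta)\epsilon$ for all $\pi$. A trap of the skeleton is a trap of the instance for all sufficiently small $\epsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
All entries of $p_\epsilon$ and $\mu$ are positive, so Assumption~\ref{ass} holds. With transition matrices taken in the skeleton, the two invariance equations give
\[
(d_\mu-\nu)^\top=(1-\epsilon)(d_\mu-\nu)^\top P_\mu+(1-\epsilon)\nu^\top(P_\mu-P_{\pi^\circ})+\epsilon(\nu_\epsilon-\nu)^\top .
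\]
Each of the last two terms has $\ell_1$ norm at most $2\epsilon^2$. Hence $\|d_\mu-\nu\|_1\le4\epsilon$.

Couple the trajectories of $\pi$ in the two models. They start differently with probability at most $2\epsilon$, and they separate at each step with probability at most $\epsilon$. Both objectives are the expected reward at an independent time of mean $\alpha+\beta$, which proves the bound. Finally, being a trap consists of finitely many strict inequalities, and $\sigma$ is continuous in the kernel and the initial distribution.
\end{proof}

\begin{lemma}
\label{lem:slow}
Given an instance and $\tau\in(0,1]$, replace $p(\cdot|s,u)$ by $(1-\tau)\delta_s+\tau p(\cdot|s,u)$. The result is an instance with the same distributions $d_\pi$. Its $F$ and $d_{\hg}$ at horizons $(\alpha,\beta)$ equal those of the original instance at horizons $(\tau\alpha,\tau\beta)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
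The change preserves irreducibility and aperiodicity, and it replaces $L$ by $\tau L$ for every policy.
\end{proof}

\section{Proof of Theorem~\ref{thm:stat}}
\label{app:stat}
For the upper bounds, let $\pi$ be a stationary point of an instance and let $\pi'$ be optimal. Since $0<\nu\le n_a\le m$, the vectors $\theta=n_a/m$ and $\theta'=n_a'/m'$ have entries in $(0,1]$. Lemma~\ref{lem:pd} gives
\begin{equation}
A+a\theta D\le0.
\label{eq:foc}
\end{equation}
Bounded rewards give $|\tilde A|\le1/(1-a)$ and $|D|\le1/((1-a)(1-b))$.

\paragraph{Upper bound in (i).}
Let $G=A+a\theta'D$. By Eq.~\eqref{eq:pd}, the gap is $(1-a)(1-b)(m')^\top G$. We bound $G$ in two ways. First, Eq.~\eqref{eq:foc} gives
\[
G\le a(\theta'-\theta)D\le\frac{a|\theta'-\theta|}{(1-a)(1-b)}.
\]
Second, put $t=b-a+a\theta>0$ and $t'=b-a+a\theta'>0$. Eq.~\eqref{eq:foc} reads $\tilde A+tD\le0$, so
\[
G=\tilde A+t'D\le\Big(1-\frac{t'}t\Big)\tilde A\le\frac{a|\theta'-\theta|}{(1-a)t}.
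\]
Since $\max(1-b,t)\ge\max(1-b,b-a)\ge(1-a)/2$, we obtain $G\le2a|\theta'-\theta|/(1-a)^2$. Therefore
\[
F(\pi')-F(\pi)\le\frac{2a(1-b)}{1-a}\,\|n_a'-\theta m'\|_1 .
\]
Now decompose
\[
n_a'-\theta m'=(1-\theta)\nu+(1-\theta)(n_a'-\nu)-\theta(m'-n_a').
\]
Here $0\le(1-\theta)\nu\le(1-\theta)m=m-n_a$, and
\[
\|m-n_a\|_1=\|m'-n_a'\|_1=\frac{b}{(1-a)(1-b)}\ge\frac a{1-a}=\|n_a'-\nu\|_1 .
\]
So each of the three terms has norm at most $b/((1-a)(1-b))$, and the gap is at most $6ab/(1-a)^2$. If $ab\le1/12$, then $a\le1/\sqrt{12}$ and $(1-a)^2>1/2$, which gives the bound $12ab$. Otherwise the gap is at most $1<12ab$.

\paragraph{Upper bound in (ii).}
Multiply Eq.~\eqref{eq:foc} by $b-a$ and substitute $(b-a)D=A-\tilde A$. This gives
\[
A\le\frac{a\theta}{b-a+a\theta}\,\tilde A\le\frac ab\max(\tilde A,0).
\]
Let $z=1-(1-a)U$. Its entries lie in $[0,1]$, and $\nu^\top z=1-F_a(\pi)$. Since $r'\le1$, we have $(1-a)\tilde A\le z-aP'z$. With $g=\max(1-a,1/2)$,
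\[
\max(x-ay,0)\le g+(1-g)(x-y)\qquad\text{for all }x,y\in[0,1].
\]
Indeed, the left side is convex and the right side is affine, and at the four corners the inequality reads $0\le g$, $1-a\le g$, $1\le1$ and $0\le2g-1$. Consequently,
\[
A\le\frac\alpha b\big(g+(1-g)(I-P')z\big).
\]
We also have $R_b'(I-P')z=(1-b)(z-P'R_b'z)\le(1-b)z$. So Eq.~\eqref{eq:pdb} yields
\[
F_b(\pi')-F_b(\pi)\le\frac{\alpha g}b+\eta\,(1-F_a(\pi)).
\]
By Eq.~\eqref{eq:mix},
\[
(1-\eta)\big(F(\pi')-F(\pi)\big)=F_b(\pi')-F_b(\pi)+\eta\big(F_a(\pi)-F_a(\pi')\big)\le\frac{\alpha g}b+\eta .
\]
The gap is at most one, so it is at most $\min(1,\alpha g/b+2\eta)$. Since $\phi(a)=\min(1,\alpha g)$, the upper bound follows. It implies $\limsup_{b\uparrow1}\Gamma(a,b)\le\phi(a)$.

\paragraph{Lower bound in (i).}
By Lemma~\ref{lem:real}, it suffices to construct traps in skeletons. Let $\nu$ be concentrated at a state $s$ with two actions. The action \texttt{stay} pays $\bar r$ and returns to $s$, so it leaves $\nu$ invariant. The action \texttt{leave} starts a deterministic path to a separate absorbing state. Starting with the reward of \texttt{leave} itself, this path pays an eventually constant sequence $\rho_0,\rho_1,\ldots\in[0,1]$.

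If \texttt{stay} has probability $q$, then Eq.~\eqref{eq:w} gives
\[
\frac{F}{(1-a)(1-b)}=(1-q)\sum_{t\ge0}w_t\rho_t+q\Big(\bar r+\sum_{t\ge0}w_{t+1}\rho_t\Big)+O(q^2).
\]
Thus \texttt{leave} is a trap whenever $\bar r<r_0:=\sum_t(w_t-w_{t+1})\rho_t$. Always staying has value $\bar r$. If $0<r_0\le1$, we may let $\bar r\uparrow r_0$ and conclude that $\Gamma(a,b)\ge r_0-F(\texttt{leave})$.

Consider $\rho_t=\mathbf 1[t\ge n]$ with $n\ge1$. Then $r_0=w_n$. Summing Eq.~\eqref{eq:rec} over $t\ge n$ gives
\[
F(\texttt{leave})=(1-a)(1-b)\sum_{t\ge n}w_t=w_n-ab\,w_{n-1}.
\]
If $a+b\le1$, take $n=1$. Then $r_0=a+b\le1$ and $r_0-F(\texttt{leave})=ab$.

If $a+b>1$, there is an $n\ge1$ with $w_0,\dots,w_n\ge1>w_{n+1}$, since $w_t\to0$. Both $r_0$ and $F(\texttt{leave})$ are linear in $\rho$. A convex combination of the sequences for $n$ and $n+1$ therefore has $r_0=1$ and $r_0-F(\texttt{leave})\ge ab\min(w_{n-1},w_n)\ge ab$.

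\paragraph{Lower bound in (ii).}
For $a\le1/2$ this follows from (i). Let $a>1/2$ and fix $0<\Delta<\phi(a)=\min(1,\alpha/2)$. Put $y=1-\Delta$, and choose $n$ with $2\alpha a^n<\alpha/2-\Delta$.

The skeleton has two decision states $s_1,s_2$, and $\nu$ is uniform on them. At each, \texttt{switch} pays $1$ and moves to the other. Always switching leaves $\nu$ invariant and has value $1$. At $s_i$, the action \texttt{leave} starts a deterministic path of exactly $N$ steps, through new states, that ends at $s_2$. The rewards are chosen as follows.
\begin{itemize}
\item On the path from $s_1$, the first $n$ rewards are $0$ and the total is $yN-\alpha/2$.
\item On the path from $s_2$, the first $n$ rewards are $1$ and the total is $yN$.
\end{itemize}
Since $0<y<1$, such rewards exist in $[0,1]$ for large $N$. The skeleton does not depend on $b$.

Let $\pi$ always leave and let $\pi'$ always switch. As $b\to1$, we have $(1-b)V(s_i)\to y$ and $V(s_2)-V(s_1)\to\alpha/2$. Hence
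\[
A(s_1)\to\Delta+\alpha/2,\qquad A(s_2)\to\Delta-\alpha/2<0 .
\]
We now apply the second formula in Eq.~\eqref{eq:sigma}. The policy $\pi$ returns to $s_2$ every $N$ steps, so $n_b(s_2)\to\infty$, while $n_a$ and $\tilde A$ do not depend on $b$. Thus $\sigma(s_2)<0$ for $b$ near one. It never returns to $s_1$, so $n_a(s_1)=n_b(s_1)=1/2$. Moreover,
\[
\tilde A(s_1)=1+aU(s_2)-U(s_1)\ge1+\frac{a(1-a^n)}{1-a}-\frac{a^n}{1-a}\ge\frac{1-2a^n}{1-a}.
\]
It follows that
\[
\lim_{b\uparrow1}\big(bA(s_1)-a\tilde A(s_1)\big)\le\Delta-\alpha/2+2\alpha a^n<0 .
\]
So $\pi$ is a trap for all $b$ near one. Its value tends to $y$, because $F_b(\pi)\to y$ and $|F-F_b|\le\eta\to0$. Applying Lemma~\ref{lem:real} separately for each $b$ gives $\liminf_{b\uparrow1}\Gamma(a,b)\ge\Delta$. Letting $\Delta\uparrow\phi(a)$ completes the proof. \qed

\paragraph{The bound in Remark~\ref{rem}.}
Here $\chi=\max_sn_b'(s)/n_b(s)$. At a stationary point, Eq.~\eqref{eq:sigma} gives $A\le a\,n_a/(b(1-a)n_b)$. Since $\|n_a\|_1=1/(1-a)$, Eq.~\eqref{eq:pdb} gives
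\[
F_b(\pi')-F_b(\pi)=(1-b)(n_b')^\top A\le\frac{\chi\eta}{1-a}.
\]
Now use $|F-F_b|\le\eta$ for both policies. \qed

\section{Proof of Theorem~\ref{thm:alg}}
From $R_\lambda=(1-\lambda)I+\lambda PR_\lambda$ we get $LR_\lambda=(1-\lambda)(I-PR_\lambda)$. Eq.~\eqref{eq:second} becomes
\[
F_c-F=\alpha\beta(1-b)(1-c)\,\nu^\top(I-PR_b)(I-PR_c)R_ar .
\]
Expanding the product $(I-PR_b)(I-PR_c)R_ar$ gives two vectors with entries in $[0,1]$, minus two more such vectors. Its entries thus lie in $[-2,2]$. Since $c\ge b$, we obtain $|F_c-F|\le2\alpha\beta(1-b)^2=2\kappa$. This proves (i).

If $\pi$ maximizes $F_b$, then Eq.~\eqref{eq:mix} gives, for every $\pi'$,
\[
(1-\eta)\big(F(\pi')-F(\pi)\big)\le\eta\big(F_a(\pi)-F_a(\pi')\big)\le\eta .
\]
This proves (ii). An optimal policy for discount $\lambda$ maximizes $F_\lambda$. Algorithm~\ref{alg} finds two such policies by linear programming and evaluates $F$ by solving linear systems, so it runs in polynomial time. \qed

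\section{Proof of Theorem~\ref{thm:hard}}
\subsection{All Parameters: Part (i)}
We first assume $\alpha\le\beta\le2^{-17}$ and show that achieving gap $2^{-14}\alpha\beta$ is NP-hard. The rewards will make $F_c$ constant, so that only the remainder in Eq.~\eqref{eq:second} depends on the policy.

\paragraph{The instance.}
Take a graph without loops or isolated vertices, whose positive edge weights form a distribution $\omega$. Orient its edges arbitrarily. The states form four layers: the edges, the vertices, two states $y_\pm$, and two states $z_\pm$. Let $\nu$ give mass $1/4$ to each layer. Within the layers, it is proportional to $\omega$ on edges, proportional to weighted degree on vertices, and uniform on each pair.

Every state has two actions, $+$ and $-$. Define a kernel $p^0$ as follows.
\begin{itemize}
\item From an edge $(i,j)$, action $+$ leads to $i$ and action $-$ leads to $j$.
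\item From a vertex, action $\pm$ leads to $y_\pm$.
\item From $y_\pm$, both actions lead to $z_\pm$.
\item From $z_\pm$, both actions lead to an edge drawn from $\omega$.
\end{itemize}
Let $p=\frac12p^0+\frac12\nu$ and let $\mu$ be uniform. All transition probabilities are positive and $\nu$ is invariant under $\mu$, so $d_\mu=\nu$.

To check the density ratios, let $\mathcal D$ be the set of distributions $d$ that give mass $1/4$ to each layer, agree with $\nu$ on edges, and satisfy $\nu/2\le d\le3\nu/2$. For $d\in\mathcal D$ and any $\pi$, the distribution $d^\top P^0_\pi$ has the first two properties and is at most $2\nu$. Hence $d^\top P_\pi\in\mathcal D$. The set $\mathcal D$ is closed and convex and contains $\nu$, so it contains $d_{\hg}$ and $d_\pi$.

Let $v(z_\pm)=\pm1$ and $v(y_\pm)=\pm1/2$, and let $v=0$ elsewhere. Then $\nu^\top v=0$. Define
\[
r(s,u)=\frac12+\frac14\Big[v(s)+(\alpha+\beta)\Big(v(s)-\sum_{s'}p(s'|s,u)v(s')\Big)\Big]\in[0,1].
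\]

\paragraph{The objective.}
For every policy, $R_cr_\pi=\frac12+\frac14v$. Eq.~\eqref{eq:second} therefore gives
\[
F(\pi)=\frac12-\frac{\alpha\beta}4\,\nu^\top R_aR_bL^2v .
\]
The matrix $R_aR_b$ is a convex combination of powers of $P_\pi$, with weight $(1-a)(1-b)$ on $I$. So $\|\nu^\top R_aR_b-\nu^\top\|_1\le2(a+b)\le4\beta$. Since $\|L^2v\|_\infty\le4$, removing $R_aR_b$ from the formula changes its value by at most $4\alpha\beta^2$.

Write $x_s=\pi(+|s)-\pi(-|s)\in[-1,1]$. The vector $Lv=v-\frac12P^0_\pi v$ vanishes on edges and on $y_\pm$, and equals $-x_i/4$ at a vertex $i$. The row vector $\nu^\top L=\frac12(\nu^\top-\nu^\top P^0_\pi)$ vanishes on $z_\pm$. So only the vertices contribute to $\nu^\top L^2v$, and
\[
\nu^\top L^2v=\frac18\,\E_{e=(i,j)\sim\omega}\Big[-\frac{x_e}2\big((Lv)(i)-(Lv)(j)\big)\Big]=-\frac{C(\pi)}{32},
\]
where $C(\pi):=\E_\omega[x_e(x_j-x_i)/2]$. We conclude that
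\begin{equation}
\Big|F(\pi)-\frac12-\frac{\alpha\beta}{128}\,C(\pi)\Big|\le4\alpha\beta^2 .
\label{eq:cut}
\end{equation}

\paragraph{Recovering a cut.}
Let $C^*\ge1/2$ be the maximum cut weight. A maximum cut gives a deterministic policy with $C(\pi)=C^*$. Conversely, given any policy, draw $t$ uniformly from $[-1,1]$. The cut $\{i:x_i>t\}$ has expected weight $\E_\omega|x_i-x_j|/2\ge C(\pi)$, and the best threshold can be found in polynomial time. By Eq.~\eqref{eq:cut}, a policy with gap at most $2^{-14}\alpha\beta$ satisfies
\[
C(\pi)\ge C^*-2^{-7}-1024\beta\ge C^*-\tfrac1{64}\ge\tfrac{31}{32}C^*.
\]
Finding such a policy is NP-hard by Fact~\ref{fact:cut}.

For general $\alpha\le\beta$, set $\tau=2^{-17}/(1+\beta)$. Build the instance above for the horizons $(\tau\alpha,\tau\beta)$ and apply Lemma~\ref{lem:slow}. This preserves the actions, the behavior policy and the density ratios. The hard gap becomes $2^{-14}\tau^2\alpha\beta=2^{-48}\kappa$. So (i) holds with $c_0=2^{-48}$, a constant we have not tried to optimize. \qed

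\subsection{The Sharp Constant: Part (ii)}
Put $B=16k^4$. Applying Lemma~\ref{lem:slow} with $\tau=B/\beta$ leaves $\eta$ unchanged, so we may assume $\beta=B$. Then $\alpha\beta=\eta B^2\le1$, which is equivalent to $a+b\le1$. In particular $a\le1-b\le1/B$, and the weights $w_t$ are nonincreasing by Eq.~\eqref{eq:rec}.

In the reduction, each initial state may postpone its reward by one step at a small cost. Postponing is profitable at time zero, because of the penalty on $F_a$. It is costly if the policy keeps returning to states that postpone.

\paragraph{The skeleton.}
Take a Label Cover input from Fact~\ref{fact:lc} with $\delta=1/(2k^8)$ and without isolated vertices. A \textit{random pair} consists of a uniform edge $e=(i,j)$ and a uniform edge $e'=(i',j)$ at the same right vertex. Given $j$, the two edges are independent and identically distributed. Let $\omega$ be the law of $i$. Call $(\ell,\ell')\in\Sigma^2$ \textit{consistent} for the pair if $f_e(\ell)=f_{e'}(\ell')$. We may assume that every pair has consistent labels, since otherwise no labeling satisfies all edges and we can reject at once.

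Set $\xi=\eta/(kb(1-b))$. Then $\xi\le4B\eta/k\le1$. There are three kinds of states.
\begin{itemize}
\item There is a state $(i,z)$ for every left vertex $i$ and every $z\in\{1,\dots,k\}^\Sigma$. It has three actions. The action \texttt{wait} pays $0$ and stays, \texttt{early} pays $b$ and moves to $o_0$, and \texttt{late} pays $0$ and moves to $o_1$.
\item The state $o_0$ pays $0$ and the state $o_1$ pays $1-\xi$. Both move to a random pair $(e,e')$.
\item A pair $(e,e')$ pays $0$, and its actions are its consistent labels $(\ell,\ell')$. With probability $1/2$ the next state is $(i,z)$, with $z$ uniform subject to $z_\ell=1$. Otherwise it is $(i',z)$, with $z$ uniform subject to $z_{\ell'}=1$.
\end{itemize}
Let $\nu$ be the law of $(i,z)$ with $i\sim\omega$ and $z$ uniform. It is invariant under waiting. The construction has polynomial size because $k$ and $\Sigma$ are fixed.

\paragraph{The objective.}
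Waiting never helps. Given a policy, condition its action distribution at each state on not waiting, choosing arbitrarily where it always waits. The two policies can be coupled so that the old reward sequence is the new one with zeros inserted, possibly followed by zeros forever in place of its tail. Rewards are nonnegative and $w_t$ is nonincreasing, so by Eq.~\eqref{eq:w} the new policy is at least as good.

A policy that never waits runs in rounds of three steps. Let $X$ be the probability of \texttt{late} in the first round, and let $Y$ be its common probability in all later rounds. Measured from its own start, a round has $b$-discounted reward $b$ after \texttt{early} and $b-b\xi$ after \texttt{late}. Hence
\[
F_b=f_0-\eta\Big(\frac Xk+KY\Big),\qquad f_0=\frac{b(1-b)}{1-b^3},
\]
where
\[
K=\frac{b^3}{k(1-b^3)}=\frac{B^3}{k(3B^2+3B+1)}\ge\frac B{4k}=4k^3 .
\]
The value $F_a$ is within $a$ of the first expected reward $b(1-X)$. So $|F_a-(1-X)|\le a+1-b\le1/k$. By Eq.~\eqref{eq:mix}, we can write
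\begin{equation}
(1-\eta)F=f_0-\eta+\eta\Psi,\qquad\text{where}\quad\big|\Psi-\big((1-\tfrac1k)X-KY\big)\big|\le\tfrac1k .
\label{eq:psi}
\end{equation}

\paragraph{Completeness.}
Suppose that a labeling $\ell$ satisfies all edges. At $(i,z)$, play \texttt{early} if $z_{\ell(i)}=1$ and \texttt{late} otherwise. At a pair, play $(\ell(i),\ell(i'))$, which is consistent. Then $X=1-1/k$ and $Y=0$, so $\Psi\ge1-3/k$.

\paragraph{Soundness.}
Suppose that no labeling satisfies more than a fraction $\delta$ of the edges, and fix a policy that never waits. We claim that
\begin{equation}
X\ge3/k\quad\Longrightarrow\quad Y\ge1/(4k^3).
\label{eq:claim}
\end{equation}
By Eq.~\eqref{eq:psi}, the claim implies $\Psi\le4/k$, whether or not $X\ge3/k$.

Let $x_i(z)$ be the probability of \texttt{late} at $(i,z)$. For uniform $z$, put $\bar x_i=\E\,x_i(z)$ and $x_{i,\ell}=\E[x_i(z)\mid z_\ell=1]$. The functions $(k\mathbf 1[z_\ell=1]-1)/\sqrt{k-1}$, $\ell\in\Sigma$, are orthonormal. Their inner products with $x_i$ are $(x_{i,\ell}-\bar x_i)/\sqrt{k-1}$. Bessel's inequality gives
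\[
\sum_{\ell\in\Sigma}(x_{i,\ell}-\bar x_i)^2\le k-1 .
\]
Call $i$ \textit{heavy} if $\bar x_i\ge2/k$. For heavy $i$, the list $\Lambda_i=\{\ell:x_{i,\ell}\le1/k\}$ therefore has at most $k^3$ elements.

Assume $X=\E_\omega\bar x_i\ge3/k$. Then $i\sim\omega$ is heavy with probability at least $1/k$. By conditional independence and Jensen's inequality, both left vertices of a random pair are heavy with probability at least $1/k^2$. Let $\mathcal B$ be the event that both are heavy and that $\Lambda_i\times\Lambda_{i'}$ contains consistent labels.

Define a random labeling, making all choices independently. Each heavy $i$ receives a uniform label from $\Lambda_i$. Each right vertex $j$ picks a uniform edge $e'=(i',j)$ and a fresh uniform $\ell'\in\Lambda_{i'}$, and receives $f_{e'}(\ell')$. Where a list is empty or undefined, the label is arbitrary. The expected fraction of satisfied edges is at least $\Pr(\mathcal B)/k^6$. Hence $\Pr(\mathcal B)\le k^6\delta=1/(2k^2)$.

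So with probability at least $1/(2k^2)$, both left vertices are heavy and $\mathcal B$ fails. At such a pair, every available action has $\ell\notin\Lambda_i$ or $\ell'\notin\Lambda_{i'}$. The next round then plays \texttt{late} with probability $(x_{i,\ell}+x_{i',\ell'})/2\ge1/(2k)$. This proves Eq.~\eqref{eq:claim}.

\paragraph{Separating the two cases.}
Let $f_1$ be the value of $F$ corresponding to $\Psi=1-3/k$ in Eq.~\eqref{eq:psi}. It does not depend on the Label Cover input. The optimum of the skeleton is at least $f_1$ in the satisfiable case, and at most $f_1-(1-7/k)\eta$ in the other case.

Apply Lemma~\ref{lem:real} with $\epsilon=\eta/(k(2+\alpha+\beta))$. This produces an instance of polynomial size and changes every value by at most $\eta/k$. In the satisfiable case, a policy with gap at most $(1-10/k)\eta$ has value at least $f_1-(1-9/k)\eta$. In the other case, every policy has value at most $f_1-(1-8/k)\eta$. The value of a given policy can be computed exactly in polynomial time, so finding such a policy distinguishes the two cases of Fact~\ref{fact:lc}. \qed

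\end{document}
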